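\documentclass[a4paper]{scrartcl}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\setenumerate[1]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{When do Bayesian posteriors determine the forward model? Sharp two-sided Wasserstein bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cvetkovi\'c and Lie (2025) complemented the known stability estimates for Bayesian posteriors by lower bounds, and asked for matching upper and lower bounds in the 1-Wasserstein metric. We find such bounds for perturbations of the forward model under Gaussian noise, with the data allowed to vary. The perturbation need not be continuous or bounded, and the evidence is not held fixed. For forward models with bounded range we prove a dichotomy. Either model errors of order one can have an arbitrarily small effect on the posteriors, or the mean Wasserstein error of the posterior is comparable to a weak norm of the model error plus its truncated mean square. The second case occurs exactly when a Lipschitz function separates the prior from its exponential tilts, and in particular whenever the range meets the interior of its convex hull. Posteriors then converge at most twice as fast as forward models. For small errors finitely many data suffice, and the only exceptions are ranges contained in a convex quadric. We also prove bounds that are uniform in the noise level. If the noise-free observation has a density, then the posterior is resolved in the small noise limit if and only if the model error is of smaller order than the noise.
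\end{abstract}

\section{Introduction}

A Bayesian inverse problem is specified by a prior $\mu$ on a parameter space $\Theta$, a forward model $G:\Theta\to\R^m$, and a noise law. We take the observation to be $Y=G(X)+\sigma\xi$, where $X\sim\mu$, $\xi$ is an independent standard Gaussian vector, and $\sigma>0$. Other nondegenerate noise covariances reduce to this case by a linear change of variables. If $\gamma_\sigma$ is the density of $\sigma\xi$, then the posterior and the evidence are
\begin{equation}\label{eq_posterior}
 \mu^y(\rd\theta)=\frac{\gamma_\sigma(y-G(\theta))}{Z(y)}\,\mu(\rd\theta),\qquad Z(y)=\int\gamma_\sigma(y-G(\theta))\,\mu(\rd\theta).
\end{equation}

The forward model used in a computation is rarely the one that generated the data. The approximation theory of \cite{CDS,Stuart} shows that a small error in the forward model causes a small error in the posterior, and Sprungk \cite{Sprungk} proved bounds of this kind in the 1-Wasserstein metric $\W_1$. This paper concerns the converse. \emph{If the posteriors are accurate, must the forward model be accurate?} Where the answer is no, a crude model can replace an accurate one without affecting the inference. Where it is yes, every approximation of the forward model is subject to the same limit.

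Cvetkovi\'c and Lie \cite{CL} studied the converse for one fixed datum, in terms of the misfit $\Phi$, i.e.\ the negative log-likelihood. For bounded misfits they obtained matching bounds in the total variation and Hellinger metrics, and local bi-Lipschitz continuity on level sets of the evidence. They left matching bounds in $\W_1$ as an open problem \cite[Section 8]{CL}. They also proposed inverting the misfit-to-posterior map, and argued that sensitivity must increase as the posterior concentrates.

There are two obstacles to a converse in $\W_1$. Bayes' formula discards any factor of the likelihood that depends only on $y$, and $\W_1$ does not see rapid oscillations in $\theta$. The two can cooperate: an oscillating model error may average to a factor that the evidence absorbs. We determine exactly when this happens, and we find the size of the posterior error when it does not.

\subsection{Contents of this work}

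A \emph{model error} is a random vector $\Delta\in\R^m$ defined jointly with $X$, such that $(X,\Delta)$ is independent of $\xi$. The main case is $\Delta=\widetilde G(X)-G(X)$ for a Borel map $\widetilde G$; we call such errors \emph{deterministic}. Let $\mu_\Delta^y$ and $Z_\Delta$ be the posterior and the evidence in the model $Y=G(X)+\Delta+\sigma\xi$. If the data come from this model and the inference uses $G$, then the mean error of the posterior is
\begin{equation}\label{eq_D}
 D(\Delta)=\int \W_1(\mu^y_\Delta,\mu^y)\,Z_\Delta(y)\,\rd y.
\end{equation}
With $\tau(h)=h/(1\vee|h|)$, and $\norm{\cdot}_d$ the bounded Lipschitz norm on $\Theta$, put
\begin{equation}\label{eq_F}
 N(\Delta)=\sup_{\norm{g}_d\leq1}\E\ip{g(X)}{\tau(\Delta/\sigma)},\qquad Q(\Delta)=\E\Big(1\wedge\frac{|\Delta|^2}{\sigma^2}\Big),\qquad F=N+Q.
\end{equation}
Oscillations can make $N$ small, but they cannot make $Q$ small. Our main result concerns the inequality
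\begin{equation}\label{eq_main}
 c\,F(\Delta)\leq D(\Delta)\leq C\,F(\Delta)\qquad\text{for every model error }\Delta.
\end{equation}
Theorem \ref{thm_dichotomy} shows that, for bounded $G$, \eqref{eq_main} holds as soon as the forward model depends continuously on the posteriors. It also gives a necessary and sufficient condition for this that involves neither the data nor the noise level. Theorem \ref{thm_interior} verifies the condition when one point of the range of $G$ is interior to the convex hull of the range, and gives a converse for unbounded $G$ as well. Theorem \ref{thm_bounded} treats bounded errors, for which the integral in \eqref{eq_D} can be replaced by a maximum over finitely many data. Theorem \ref{thm_noise} gives the dependence on $\sigma$ as $\sigma\to0$.

The lower bounds rest on one mechanism. If the posteriors are exactly right, then the law of $X$ given $\Delta$ is an exponential tilt of the prior, so the prior is a mixture of its own tilts. Lemma \ref{lem_tilt} is a stable form of this statement, in which the error is linear in $D(\Delta)$. It reduces lower bounds to a question of convex separation.

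\paragraph{Outline} Section \ref{sec_noninj} describes the model errors that no posterior can detect. Section \ref{sec_W1} contains the bounds at a fixed noise level, and Section \ref{sec_noise} contains the bounds for small noise. The proofs are in the appendices.

\subsection{Related literature}

Upper bounds for likelihood perturbations in $\W_1$ and in other integral probability metrics are given in \cite{GHHH,Sprungk}. For random $\Delta$, the measure $\mu^y_\Delta$ is the marginal approximation of \cite{LST,ST}, where its Hellinger error is bounded from above. Sufficient conditions on a surrogate model for posterior contraction appear in \cite{SS}, and corrections of the likelihood for model error are studied in \cite{SH}. The numerical experiments of \cite{NMS} exhibit the role of the ratio between model error and noise level, which Theorem \ref{thm_noise} establishes.

The closest result is the lower bound for $\W_1$ in \cite[Proposition 6.1]{CL}. It requires the two evidences to be equal, and it has the Lipschitz constant of the difference of the likelihoods in the denominator. It therefore excludes the first obstacle by hypothesis, and degenerates in the presence of the second. We know of no earlier lower bound in $\W_1$ that is uniform over measurable perturbations of the forward model.

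Several ideas below have precedents. The passage from weak to strong convergence by strict convexity goes back to Visintin \cite{Visintin}, and Lemma \ref{lem_derandom} is the standard approximation of a Young measure by functions. Quadratic lower bounds obtained from second-order expansions are familiar for mixture models \cite{Chen,Nguyen}. The decomposition in Example \ref{ex_quadric} is an instance of Eldan's stochastic localisation \cite{Eldan}.

\subsection{Notation and preliminaries}

Let $(\Theta,d)$ be a Polish space with $d\leq1$, and assume without loss of generality that $\mu$ has full support. We assume that for some $L\geq1$,
\begin{equation}\label{eq_Lip}
 1\wedge|G(\theta)-G(\theta')|\leq L\,d(\theta,\theta').
\end{equation}
Truncating a metric only strengthens lower bounds on $\W_1$. Every continuous $G$ satisfies \eqref{eq_Lip} for the topologically equivalent metric $1\wedge(d(\theta,\theta')+|G(\theta)-G(\theta')|)$. Let $\pi$ be the law of $G(X)$, and let $S$ be its support, which is the closure of $G(\Theta)$. We write $\nu(f)=\int f\,\rd\nu$. Explicitly,
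\[
 Z_\Delta(y)=\E\,\gamma_\sigma(y-G(X)-\Delta),\qquad \mu^y_\Delta(f)=\frac{\E[f(X)\gamma_\sigma(y-G(X)-\Delta)]}{Z_\Delta(y)}.
\]

For a metric $\rho\leq1$ on $\Theta$ and a Borel function $f$, let $\norm{f}_\rho=\norm{f}_\infty+\mathrm{Lip}_\rho(f)$. This norm is submultiplicative. Let $\W_\rho(\nu,\nu')$ be the supremum of $\nu(f)-\nu'(f)$ over Borel $f$ with $\mathrm{Lip}_\rho(f)\leq1$. Then $\W_d=\W_1$ by Kantorovich--Rubinstein duality \cite{Villani}, and the discrete metric gives the total variation metric $d_{\mathrm{TV}}$. Replacing $d$ by $\rho$ in \eqref{eq_D} and \eqref{eq_F} defines $D_\rho$, $N_\rho$ and $F_\rho$. The Hellinger metric $d_{\mathrm H}$ is the $L^2$ distance between square roots of densities.

If $S$ is bounded, the \emph{exponential tilts} of the prior are
\[
 \mu^{[h]}(\rd\theta)=\frac{e^{\ip{h}{G(\theta)}}}{M(h)}\,\mu(\rd\theta),\qquad M(h)=\mu\big(e^{\ip hG}\big),\qquad h\in\R^m.
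\]
A \emph{convex quadric} is the zero set of a nonconstant convex polynomial of degree at most two. Hyperplanes, ellipsoids and elliptic paraboloids are examples. The positive constants $c$ and $C$ may change from line to line, and never depend on $\Delta$.

\section{Noninjectivity}\label{sec_noninj}

We first identify the perturbations that leave every posterior unchanged, allowing the prior to be perturbed too. The proof is in Appendix \ref{app_noninj}.

\begin{proposition}\label{prop_invisible}
Let $S$ be bounded, and let $(X',\Delta)$ have an arbitrary law on $\Theta\times\R^m$. The posterior of $X'$ in the model $Y=G(X')+\Delta+\sigma\xi$ equals $\mu^y$ for every $y$ if and only if the conditional law of $X'$ given $\Delta$ is $\mu^{[\Delta/\sigma^2]}$.
\end{proposition}

Thus a model error with any prescribed law can be hidden by a suitable change of prior. If the prior is fixed, then the invisible errors correspond to the ways of writing $\mu$ as a mixture of its tilts.

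\begin{example}[Convex quadrics]\label{ex_quadric}
Let $S$ be bounded. Suppose that $\psi(v)=\frac12\ip{v}{Av}+\ip av+a_0$ vanishes on $S$, where $A\succeq0$ and $(A,a)\neq0$. For $t>0$ and an independent standard Gaussian vector $\xi'$, put
\[
 \Delta_t=\sigma^2\big(t\,\nabla\psi(G(X))+\sqrt t\,A^{1/2}\xi'\big).
\]
Given $X=\theta$, the law of $\Delta_t/\sigma^2$ has density $e^{ta_0}e^{\ip h{G(\theta)}}$ with respect to $\mathcal N(ta,tA)$. By Proposition \ref{prop_invisible}, $\mu^y_{\Delta_t}=\mu^y$ for all $y$ and $t$.
\end{example}

The next two examples explain the form of \eqref{eq_D}.

\begin{example}[One datum is not enough]\label{ex_one}
The models $G$ and $2y-G$ have the same posterior at $y$. Moreover, at one datum $\W_1$ controls no $L^p$ norm of the difference of the misfits, even when the evidence is fixed. Let $\mu$ be uniform on $[0,1]$, $e^{-\Phi}=2/3$, and $e^{-\Phi_n(\theta)}=(2+\sin2\pi n\theta)/3$. All the evidences equal $2/3$ and the posteriors converge in $\W_1$, but no subsequence of the likelihoods converges in $L^1_\mu$. In particular, \cite[Lemma 7.2]{CL} needs a further hypothesis, such as equicontinuity.
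\end{example}

\begin{example}[Escaping mass]\label{ex_escape}
Let $e$ be a unit vector, and let $\Delta_n$ equal $0$ or $ne$ with probability $1/2$ each, independently of $X$. Then $\mu^y_{\Delta_n}\to\mu^y$ in total variation for every $y$, while $Q(\Delta_n)\to1/2$. For unbounded errors, therefore, the weight $Z_\Delta$ in \eqref{eq_D} cannot be replaced by $Z$.
\end{example}

\section{Bounds in the 1-Wasserstein metric}\label{sec_W1}

The results of this section are proved in Appendix \ref{app_W1}.

\subsection{Arbitrary perturbations}

The upper bound in \eqref{eq_main} holds for every prior.

\begin{proposition}\label{prop_upper}
There is $C=C(m,L,\sigma)$ such that $D(\Delta)+\norm{Z_\Delta-Z}_{L^1(\R^m)}\leq CF(\Delta)$ for every model error $\Delta$.
\end{proposition}

The lower bound is our main result.

\begin{theorem}\label{thm_dichotomy}
Let $S$ be bounded and $\sigma>0$. The following statements are equivalent.
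\begin{enumerate}
 \item Whenever $D(\Delta_n)\to0$, we have $\Delta_n\to0$ in probability.
 \item There are $c,C>0$ such that $cF(\Delta)\leq D(\Delta)\leq CF(\Delta)$ for every model error $\Delta$.
 \item There is a Lipschitz function $w:\Theta\to\R$ such that
 \begin{equation}\label{eq_sep}
  \mu^{[h]}(w)-\mu(w)\geq1\wedge|h|^2\qquad\text{for all }h\in\R^m.
 \end{equation}
\end{enumerate}
If $\mu$ has no atoms, then it suffices to assume (i) for deterministic errors.
\end{theorem}

So the inverse of the map from forward models to posteriors has no intermediate modulus of continuity at $G$. Either it is discontinuous, or it satisfies the sharp estimate (ii). Since (iii) does not involve $\sigma$, the same alternative holds at every noise level. The next result gives a simple sufficient condition, and allows $S$ to be unbounded.

\begin{theorem}\label{thm_interior}
Suppose that some point of $S$ lies in the interior of the convex hull of $S$. Then for all $\sigma,R>0$ there is $c>0$ such that, for every model error $\Delta$,
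\[
 D(\Delta)\geq c\,\E\Big[\I_{\{|G(X)|\leq R\}}\Big(1\wedge\frac{|\Delta|^2}{\sigma^2}\Big)\Big].
\]
In particular, statement (i) of Theorem \ref{thm_dichotomy} holds. If $S$ is bounded, then \eqref{eq_main} holds.
\end{theorem}

The hypothesis is satisfied if $\Theta$ is a subset of a Banach space, $G$ is continuously differentiable near one interior point of $\Theta$, and its derivative there is surjective. For $m=1$ the hypothesis says that $S$ has at least three points, and by Example \ref{ex_quadric} it is then also necessary.

\begin{remark}[The posteriors determine the evidence]
Under \eqref{eq_sep}, Proposition \ref{prop_upper} and Theorem \ref{thm_dichotomy} give $\norm{Z_\Delta-Z}_{L^1}\leq CD(\Delta)$. The evidence, which Bayes' formula discards, is thus recovered from the posteriors with a Lipschitz estimate. This is why no restriction to its level sets is needed.
\end{remark}

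\begin{remark}[Strictly convex ranges]\label{rem_convex}
Let $\Theta$ be compact and $G$ injective. Suppose that each point of $S$ is the unique maximiser over $S$ of some linear functional. Then every $\delta_\theta$ is a weak limit of tilts $\mu^{[te]}$ as $t\to\infty$. Condition \eqref{eq_sep} would give $w\geq\mu(w)+1$ everywhere, so it fails.
\end{remark}

\subsection{Bounded perturbations}

If $|\Delta|\leq b$, then $F(\Delta)$ is comparable, with constants depending on $b$ and $\sigma$, to
\[
 F_0(\Delta)=\sup_{\norm g_d\leq1}\E\ip{g(X)}{\Delta}+\E|\Delta|^2,
\]
because $|\tau(h)-h|\leq|h|^2$. In this case no averaging over the data is needed, so it does not matter which of the two models generates them.

\begin{theorem}\label{thm_bounded}
Let $S$ be bounded, $\sigma>0$, and let $O\subset\R^m$ be nonempty and open.
\begin{enumerate}
 \item If $S$ is not contained in a convex quadric, then there are $b,c,C>0$ and a finite set $\mathcal Y\subset O$ such that
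 \begin{equation}\label{eq_finite}
  cF_0(\Delta)\leq\max_{y\in\mathcal Y}\W_1(\mu^y_\Delta,\mu^y)\leq CF_0(\Delta)\qquad\text{whenever }|\Delta|\leq b.
 \end{equation}
 If \eqref{eq_sep} holds, then such $c$, $C$ and $\mathcal Y$ exist for every $b>0$.
 \item If $S$ is contained in a convex quadric, then there are errors $\Delta_n$ with $0<\norm{\Delta_n}_{L^\infty}\to0$ such that $\W_1(\mu^y_{\Delta_n},\mu^y)=o\big((\E|\Delta_n|^2)^k\big)$ for every $y$ and $k$. They can be taken deterministic if $\mu$ has no atoms.
 \item If $S$ is not contained in a hyperplane, then \eqref{eq_finite} holds for every $b>0$, with suitable $c$, $C$ and $\mathcal Y$, provided that the maximum is also taken over two given distinct noise levels.
\end{enumerate}
\end{theorem}

The local and global criteria differ. The curve $G(\theta)=(\theta,e^\theta)$, $0\leq\theta\leq1$, lies on no quadric, but Remark \ref{rem_convex} applies to it.

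\begin{remark}[A limit for surrogate models]
Assume \eqref{eq_sep}, and let $G_n$ be any uniformly bounded Borel approximations of $G$. If their posteriors converge in $\W_1$ at the rate $n^{-\alpha}$ at the points of $\mathcal Y$, then $\norm{G_n-G}_{L^2_\mu}=O(n^{-\alpha/2})$. The factor two in the rate is attained by errors that are centred and independent of $X$, since then $F_0(\Delta)=\E|\Delta|^2$. By Lemma \ref{lem_derandom} it is also attained by deterministic errors if $\mu$ has no atoms.
\end{remark}

\section{Bounds in the small noise limit}\label{sec_noise}

The lower bounds of \cite{CL} contain the reciprocal of the evidence through factors such as $\exp(-\norm\Phi_{L^\infty_\mu})/Z$. This factor is at most one, so it does not by itself force sensitivity to grow. We now prove that sensitivity does grow, and find the rate. The proof is in Appendix \ref{app_noise}.

Let $d_\sigma=1\wedge(d/\sigma)$. This metric compares posteriors at the scale of the noise, and $D\geq\sigma D_{d_\sigma}$. Call $\pi$ \emph{regular} with constant $\kappa\geq1$ if the following two conditions hold for every $v\in S$. First, $\pi(B(v,2r))\leq\kappa\,\pi(B(v,r))$ for all $r>0$. Second, $S\cap B(v,r)$ contains a ball of radius $r/\kappa$ for all $r\in(0,1]$. A density on a convex body that is bounded above and away from zero is an example.

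\begin{theorem}\label{thm_noise}
\begin{enumerate}
 \item Suppose that $\pi$ has a Lebesgue density. There are $c=c(m,L)>0$ and Borel sets $A_\sigma\subset\R^m$, with $\pi(A_\sigma)\to1$ as $\sigma\to0$, such that the following holds. For every $\sigma\in(0,1]$ and every model error $\Delta$, the variable $r=(1\wedge|\Delta|/\sigma)\,\I_{A_\sigma}(G(X))$ satisfies
 \begin{equation}\label{eq_noiseW}
  \sigma^{-1}D(\Delta)\geq D_{d_\sigma}(\Delta)\geq c\,\E r^2.
 \end{equation}
 If $\Delta$ is deterministic, then also
 \begin{equation}\label{eq_noiseTV}
  \int d_{\mathrm{TV}}(\mu^y_\Delta,\mu^y)Z_\Delta(y)\,\rd y\geq c\,\E r,\qquad
  \int d^2_{\mathrm H}(\mu^y_\Delta,\mu^y)Z_\Delta(y)\,\rd y\geq c\,\E r^2.
 \end{equation}
 \item If $\pi$ is regular, then \eqref{eq_noiseW} and \eqref{eq_noiseTV} hold with $A_\sigma=\R^m$. Moreover, $cF_{d_\sigma}\leq D_{d_\sigma}\leq CF_{d_\sigma}$ for all $\sigma\in(0,1]$. The constants depend only on $m$, $L$ and $\kappa$.
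 \item For every prior and every $\sigma\in(0,1]$, the second inequality of \eqref{eq_noiseW} and both inequalities of \eqref{eq_noiseTV} hold in the reverse direction, with $A_\sigma=\R^m$ and a constant $C(m,L)$.
\end{enumerate}
\end{theorem}

Part (i) assumes nothing about the density, and the sets $A_\sigma$ do not depend on $\Delta$. Consider deterministic errors $\Delta_\sigma$ as $\sigma\to0$. By (i) and (iii), the mean posterior error in each of $\W_{d_\sigma}$, $d_{\mathrm{TV}}$ and $d^2_{\mathrm H}$ tends to zero if and only if $\Delta_\sigma/\sigma\to0$ in probability.

For regular $\pi$, every error with $|\Delta|\leq\sigma$ satisfies $D(\Delta)\geq c\,\E|\Delta|^2/\sigma$. In this sense sensitivity must increase as the posterior concentrates, for all perturbations at once. Some hypothesis on $\pi$ is needed, because Example \ref{ex_quadric} applies at every noise level.

\begin{example}
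The order of the lower bound on $D$ in \eqref{eq_noiseW} cannot be improved. Let $\mu=\mathcal N(0,1)$, $G(\theta)=\theta$, and $d(\theta,\theta')=1\wedge|\theta-\theta'|$. Let $\Delta\sim\mathcal N(0,\varepsilon^2)$ be independent of $X$, with $\varepsilon\leq\sigma\leq1$. The two posteriors are $\mathcal N(y/(1+s),s/(1+s))$ with $s=\sigma^2$ and $s=\sigma^2+\varepsilon^2$. Their $\W_1$ distance is at most $|y|\varepsilon^2+\varepsilon^2/(2\sigma)$, so $D(\Delta)\leq3\varepsilon^2/\sigma$.
\end{example}

\section{Conclusion}

We have proved a converse to the approximation theorem for Bayesian inverse problems with Gaussian noise. For bounded forward models the converse holds exactly when the prior can be separated from its exponential tilts. The same functional $N+Q$ then bounds the 1-Wasserstein error from above and below. This answers the Wasserstein question of \cite{CL} for perturbations of the forward model, provided that more than one datum is used; Example \ref{ex_one} shows that this proviso is needed.

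The results have three limitations. The noise is Gaussian and finite-dimensional, although the parameter space is arbitrary. The constants come from density arguments and are not explicit. Finally, Theorem \ref{thm_noise}(i) and (ii) do not cover overdetermined problems, in which $S$ has dimension less than $m$. For these, our lower bounds hold only at fixed noise levels.

\appendix

\section{Auxiliary results}\label{app_aux}

Throughout the appendices we divide $G$, $\Delta$ and $y$ by $\sigma$, so that the noise level is one. This changes \eqref{eq_sep} only by a constant factor in $w$. We write $\gamma=\gamma_1$, $u=G(\theta)$ and $U=G(X)$, and denote the mean and covariance of $U$ by $\bar u$ and $\Gamma$. Adding a constant vector to $G$ changes neither $D$, $F$, nor the tilts. We often use
\begin{equation}\label{eq_gauss}
 \gamma(y-v)=\gamma(y)\,e^{\ip yv-|v|^2/2}.
\end{equation}

The metric $\rho$ is $d$, $d_\sigma$, or the discrete metric, and $L$ is a constant such that $1\wedge|u-u'|\leq L\rho(\theta,\theta')$. For $\rho=d$ this constant depends on the original $\sigma$. For the other two metrics and $\sigma\leq1$, the constant in \eqref{eq_Lip} works.

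Let $B$ be $\R^m$ or a closed ball centred at zero. For a Borel function $T:\Theta\times B\to\R$ that is $C^k$ in its second argument, put
\[
 \norm T_k=\max_{|\alpha|\leq k}\ \sup_{h\in B}\ \norm{\partial_h^\alpha T(\cdot,h)}_\rho.
\]

\begin{lemma}\label{lem_taylor}
If $\Delta$ takes values in $B$, then, with $C=C(m)$,
\[
 \big|\E T(X,\Delta)-\E T(X,0)-\E\ip{\nabla_hT(X,0)}{\tau(\Delta)}\big|\leq C\norm T_2Q(\Delta).
\]
Consequently $|\E T(X,\Delta)-\E T(X,0)|\leq C\norm T_2F_\rho(\Delta)$.
\end{lemma}
\begin{proof}
Use Taylor's theorem on $\{|\Delta|\leq1\}$, and bound each of the three terms by $C\norm T_2$ on $\{|\Delta|>1\}$. The second claim follows from the definition of $N_\rho$.
\end{proof}

For a Borel function $\varphi$ on $\Theta\times\R^m$, let
\[
 \norm\varphi=\sup_y\norm{\varphi(\cdot,y)}_\rho,\qquad P\varphi(\theta,h)=\int\varphi(\theta,y)\gamma(y-u-h)\,\rd y.
\]
We call $\varphi$ a \emph{test function} if $\norm\varphi<\infty$ and $\mu^y(\varphi(\cdot,y))=0$ for all $y$.

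\begin{lemma}\label{lem_dual}
For every $\varphi$, we have $\norm{P\varphi}_2\leq C(m,L)\norm\varphi$. For a test function, $|\E P\varphi(X,\Delta)|\leq\norm\varphi D_\rho(\Delta)$, and in particular $\E P\varphi(X,0)=0$. Conversely, $D_\rho(\Delta)\leq\sup\E P\varphi(X,\Delta)$, where the supremum is over test functions with $\norm\varphi\leq2$.
\end{lemma}
\begin{proof}
The first claim follows from $\int|\partial^\alpha\gamma(y-u)-\partial^\alpha\gamma(y-u')|\,\rd y\leq C(1\wedge|u-u'|)$ for $|\alpha|\leq2$. The second follows from
\[
 \E P\varphi(X,\Delta)=\int(\mu^y_\Delta-\mu^y)(\varphi(\cdot,y))\,Z_\Delta(y)\,\rd y.
\]
Both posteriors are continuous in $y$ in total variation. Given $\varepsilon>0$, we can therefore partition $\R^m$ into countably many Borel sets, on each of which one 1-Lipschitz function $f$ attains $\W_\rho(\mu^y_\Delta,\mu^y)$ up to $\varepsilon$. On that set put $\varphi(\cdot,y)=f-\mu^y(f)$. Since $\rho\leq1$, we have $\norm\varphi\leq2$.
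\end{proof}

\begin{lemma}\label{lem_derandom}
Let $\rho=d$ and let $\mu$ have no atoms. For every model error $\Delta$ and $\varepsilon>0$, there is a deterministic error $\Delta'$ with the same law such that $|\E T(X,\Delta)-\E T(X,\Delta')|\leq\varepsilon\norm T_0$ for all $T$.
\end{lemma}
\begin{proof}
Partition $\Theta$ into countably many Borel cells of diameter at most $\varepsilon/2$. On each cell of positive mass, the normalised prior has no atoms. Hence some Borel map pushes it forward to the law of $\Delta$ given that $X$ is in the cell. These maps define $\Delta'$. Replacing $X$ in the first argument of $T$ by a fixed point of its cell changes each expectation by at most $\varepsilon\norm T_0/2$, and makes the two equal.
\end{proof}

Call $T$ \emph{tilt-centred} if $\mu^{[h]}(T(\cdot,h))=0$ for all $h\in B$. By Proposition \ref{prop_invisible}, $\E T(X,\Delta)=0$ for such $T$ when the posteriors are exactly right. The next two lemmas make this stable.

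\begin{lemma}\label{lem_tilt}
Let $|G|\leq R$ and $B=\R^m$. For each $\varepsilon>0$ there is $C_\varepsilon=C(\varepsilon,m,R,L)$ such that, for all tilt-centred $T$ and all model errors $\Delta$,
\[
 |\E T(X,\Delta)|\leq\norm T_3\big(C_\varepsilon D_\rho(\Delta)+\varepsilon F_\rho(\Delta)\big).
\]
\end{lemma}
\begin{proof}
Let $\omega(v)=e^{(R+1)|v|}$, so that $\norm{e^{-\ip vu}}_\rho\leq C\omega(v)$. For $k\in L^1(\omega\,\rd v)$ define
\[
 T_k(\theta,h)=\int k(v)\,e^{-\ip vu}\,T(\theta,h-v)\,\rd v.
\]
Then $\norm{T_k}_2\leq C\norm k_{L^1(\omega)}\norm T_2$. Let $\eta\in(0,1)$, and let $k_0$ be the uniform probability density on $\{|v|\leq\eta\}$. The mean value theorem gives $\norm{T_{k_0}-T}_2\leq C\eta\norm T_3$. Here $C=C(m,R,L)$.

The convolutions $j*\gamma$ with $j\in C_c(\R^m)$ are dense in $L^1(\omega)$. Indeed, if $|f|\leq\omega$ and $f$ annihilates all of them, then $f*\gamma=0$. By \eqref{eq_gauss}, the Laplace transform of $f\gamma$ vanishes on $\R^m$. It is entire, so the Fourier transform of $f\gamma$ vanishes, and $f=0$ a.e. Choose $j$ with $\norm{j*\gamma-k_0}_{L^1(\omega)}\leq\eta$. This choice depends only on $\eta$, $m$ and $R$. Put
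\[
 \varphi(\theta,y)=\int j(z)\,e^{|u|^2/2-\ip zu}\,T(\theta,y-z)\,\rd z.
\]
Then $\norm\varphi\leq C_\eta\norm T_0$. By \eqref{eq_gauss},
\[
 \varphi(\theta,y)\gamma(y-u)=\gamma(y)\int j(z)\,e^{\ip{y-z}u}\,T(\theta,y-z)\,\rd z.
\]
This has $\mu$-integral zero because $T$ is tilt-centred. So $\varphi$ is a test function. Substituting $y=z+h-v$ in the definition of $P\varphi$, and applying \eqref{eq_gauss} to $\gamma(z-v-u)$, gives
\[
 P\varphi(\theta,h)=\iint j(z)\gamma(z-v)\,e^{-\ip vu}\,T(\theta,h-v)\,\rd z\,\rd v=T_{j*\gamma}(\theta,h).
\]
Hence $\norm{T-P\varphi}_2\leq C\eta\norm T_3$. Also $\E T(X,0)=\E P\varphi(X,0)=0$. Apply Lemma \ref{lem_taylor} to $T-P\varphi$ and Lemma \ref{lem_dual} to $\varphi$, and take $\eta$ small.
\end{proof}

\begin{lemma}\label{lem_finite}
Let $S$ be bounded, $\rho=d$, $B=\{|h|\leq b\}$, and let $O\subset\R^m$ be nonempty and open. For each $\varepsilon>0$ there are $C_\varepsilon$ and a finite set $\mathcal Y\subset O$ such that, for all tilt-centred $T$ and all $\Delta$ with $|\Delta|\leq b$,
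\[
 |\E T(X,\Delta)|\leq\norm T_{m+4}\Big(C_\varepsilon\max_{y\in\mathcal Y}\W_1(\mu^y_\Delta,\mu^y)+\varepsilon F(\Delta)\Big).
\]
\end{lemma}
\begin{proof}
Let $H$ be the Sobolev space $H^{m+3}$ on the ball $B$. The embedding $C^{m+4}(B)\subset H$ is compact, and the embedding $H\subset C^2(B)$ is continuous. The functions $e_y(h)=e^{\ip hy}$, $y\in O$, span a dense subspace of $H$. Indeed, a functional that annihilates them annihilates every $e_y$ by analyticity in $y$, and hence every polynomial. So for $\eta>0$ there is a finite set $\mathcal Y\subset O$ such that the orthogonal projection $\Pi f=\sum_{y\in\mathcal Y}\ell_y(f)e_y$ onto the span of these $e_y$ satisfies $\norm{\Pi f-f}_{C^2}\leq\eta\norm f_{C^{m+4}}$.

Put $V(\theta,h)=e^{\ip hu+|h|^2/2}T(\theta,h)$ and $f_y(\theta)=\ell_y(V(\theta,\cdot))$. The $\ell_y$ are bounded linear functionals on $H$, and $\mu(V(\cdot,h))=0$ for all $h$. Thus $\mu(f_y)=0$ and $\norm{f_y}_d\leq C_\eta\norm T_{m+4}$. Let
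\[
 T'(\theta,h)=e^{-\ip hu-|h|^2/2}\,\Pi[V(\theta,\cdot)](h)=\sum_{y\in\mathcal Y}g_y(\theta)\gamma(y-u-h),\qquad g_y=\frac{f_y}{\gamma(y-u)}.
\]
Applying the bound on $\Pi f-f$ to $V(\theta,\cdot)$ and to $V(\theta,\cdot)-V(\theta',\cdot)$ gives $\norm{T-T'}_2\leq C\eta\norm T_{m+4}$, with $C$ independent of $\eta$. Since $\mu^y(g_y)=0$,
\[
 \E T'(X,\Delta)=\sum_{y\in\mathcal Y}Z_\Delta(y)\,(\mu^y_\Delta-\mu^y)(g_y),\qquad\E T'(X,0)=0.
\]
Now use $Z_\Delta\leq1$, and apply Lemma \ref{lem_taylor} to $T-T'$.
\end{proof}

\begin{lemma}\label{lem_core}
Let $|G|\leq R$ and $\Gamma\succeq\lambda I$ with $\lambda>0$. Then $N_\rho\leq C(D_\rho+Q)$ with $C=C(m,R,L,\lambda)$. If in addition \eqref{eq_sep} holds with $\norm w_\rho\leq K$, then $F_\rho\leq C(m,R,L,\lambda,K)\,D_\rho$.
\end{lemma}
\begin{proof}
Given $g$ with $\norm g_\rho\leq1$, put $g_0=-\ip{\Gamma^{-1}(u-\bar u)}{\mu(g)}$ and $g_1=g+g_0u$. Then $\mu(g_0)=0$ and $\mu(g_1)=0$. Fix $\chi\in C_c^\infty(\R^m)$ equal to one near zero. The function
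\[
 T(\theta,h)=\chi(h)\,e^{-\ip hu}\big(g_0(\theta)+\ip{g_1(\theta)}h\big)
\]
is tilt-centred, $\nabla_hT(\cdot,0)=g$, and each $\norm T_k$ is bounded uniformly in $g$. Lemmas \ref{lem_taylor} and \ref{lem_tilt} give
\[
 N_\rho\leq C\big(C_\varepsilon D_\rho+\varepsilon(N_\rho+Q)+Q\big).
\]
For small $\varepsilon$ this proves the first claim.

Next take $T(\theta,h)=\mu^{[h]}(w)-w(\theta)$, which is tilt-centred. We have $\partial_{h_i}\mu^{[h]}(f)=\mu^{[h]}(fu_i)-\mu^{[h]}(f)\mu^{[h]}(u_i)$, so by induction $\norm T_k\leq C(k,R)K$. By \eqref{eq_sep}, Lemma \ref{lem_tilt} and the first claim,
\[
 Q(\Delta)\leq\E\mu^{[\Delta]}(w)-\mu(w)=\E T(X,\Delta)\leq C_\varepsilon'D_\rho(\Delta)+C\varepsilon Q(\Delta),
\]
where $C$ does not depend on $\varepsilon$. Take $\varepsilon=1/(2C)$.
\end{proof}

\begin{lemma}\label{lem_bary}
Let $|G|\leq R$ and $\Gamma\succeq\lambda I$ with $\lambda>0$. There is $\delta=\delta(m,R,\lambda)\in(0,1)$ such that, if $\pi(B(\bar u,\delta))\geq p>0$, then \eqref{eq_sep} holds with $\norm w_\rho\leq K(m,R,L,\lambda,p)$.
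\end{lemma}
\begin{proof}
After translating $G$ and doubling $R$, we may assume that $\bar u=0$. For $|h|\leq1$, the Hessian of $\log M$ is the covariance of $u$ under $\mu^{[h]}\geq e^{-2R}\mu$. So $\log M(h)\geq c_0|h|^2$ there, with $c_0=e^{-2R}\lambda/2$. By convexity, $\log M(h)\geq c_0|h|$ for $|h|\geq1$. Hence $1-1/M(h)\geq c_1(1\wedge|h|^2)$.

Let $\alpha(u)$ be the multiple of $1\wedge(2-|u|/\delta)_+$ that has mean one. Put $a=\pi(\alpha u)$, so that $|a|\leq2\delta$, and let
\[
 w=1-\alpha(u)+\ip u{\Gamma^{-1}a}.
\]
Then $\mu(w)=0$ and $\mu^{[h]}(w)=1-1/M(h)+E(h)$, where
\[
 E(h)=\frac{1-\pi(\alpha e^{\ip hu})}{M(h)}+\ip{\nabla\log M(h)}{\Gamma^{-1}a}.
\]
For $|h|\leq1$, the two terms are $-\ip ah+O(\delta|h|^2)$ and $\ip ah+O(\delta|h|^2)$. For $|h|\geq1$ and $4\delta\leq c_0$,
\[
 |E(h)|\leq2\delta|h|e^{(2\delta-c_0)|h|}+2R\delta/\lambda\leq C\delta.
\]
Thus $|E(h)|\leq C(m,R,\lambda)\,\delta\,(1\wedge|h|^2)$ for all $h$. For small $\delta$, the function $2w/c_1$ satisfies \eqref{eq_sep}. Its norm is bounded as claimed because $\alpha\leq1/p$ and $\mathrm{Lip}(\alpha)\leq1/(p\delta)$.
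\end{proof}

Let $\beta_z:\R^m\to[0,\infty)$ be a bounded Lipschitz weight with $\pi(\beta_z)>0$. The \emph{localised problem} has parameter space $\{\beta_z\circ G>0\}$, and the law of $(X,\Delta)$ is reweighted by $\beta_z(U)/\pi(\beta_z)$. We denote its prior by $\mu_z$, the law of $U$ by $\pi_z$, and the other quantities by $\E^z$, $D^z_\rho$, and so on.

\begin{lemma}\label{lem_local}
Let $(\beta_z)$ be a countable family of $\Lambda$-Lipschitz weights bounded by $\Lambda$, of which at most $\Lambda$ are nonzero at any point. Then $\sum_z\pi(\beta_z)D^z_\rho(\Delta)\leq C(\Lambda,L)D_\rho(\Delta)$.
\end{lemma}
\begin{proof}
For finitely many $z$, let $\varphi_z$ be a test function for the localised problem with $\norm{\varphi_z}\leq2$. Let $\varphi=\sum_z\beta_z(u)\varphi_z$, with each term extended by zero. We have $|\beta_z(u)-\beta_z(u')|\leq\Lambda L\rho(\theta,\theta')$, and at most $2\Lambda$ terms are nonzero at $\theta$ or $\theta'$. So $\norm\varphi\leq C(\Lambda,L)$. The localised posterior is proportional to $\beta_z(u)\mu^y$, so $\varphi$ is a test function. Finally, $\E P\varphi(X,\Delta)=\sum_z\pi(\beta_z)\E^zP\varphi_z(X,\Delta)$. Apply Lemma \ref{lem_dual} to both sides and take the supremum over the $\varphi_z$.
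\end{proof}

\section{Proof of noninjectivity}\label{app_noninj}

\begin{proof}[Proof of Proposition \ref{prop_invisible}]
Suppose that $X'$ has law $\mu^{[\Delta]}$ given $\Delta$. Then the joint law is $e^{\ip hu}\mu(\rd\theta)q(\rd h)$, where $q$ is the law of $\Delta$ divided by $M$. By \eqref{eq_gauss}, for bounded $f$,
\[
 \E[f(X')\gamma(y-G(X')-\Delta)]=\int e^{\ip hy-|h|^2/2}q(\rd h)\int f(\theta)\gamma(y-u)\,\mu(\rd\theta).
\]
The first factor does not depend on $f$, so the posterior is $\mu^y$.

Conversely, suppose that the posteriors agree, and let $f$ be bounded with $\mu(f)=0$. Integrating $f/\gamma(y-u)$ against both posteriors gives
\[
 \E\big[f(X')e^{-\ip\Delta{G(X')}}e^{-|\Delta|^2/2}e^{\ip\Delta y}\big]=0\qquad\text{for all }y.
\]
By uniqueness of Laplace transforms, $\E[f(X')e^{-\ip\Delta{G(X')}}\mid\Delta]=0$ almost surely. Take $f=\I_A-\mu(A)$ with $A$ in a countable generating algebra. It follows that, for almost every $h$, the law of $X'$ given $\Delta=h$, multiplied by $e^{-\ip hu}$, is proportional to $\mu$.
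\end{proof}

\section{Proofs of 1-Wasserstein bounds}\label{app_W1}

\subsection{Proofs for arbitrary perturbations}

\begin{proof}[Proof of Proposition \ref{prop_upper}]
By Lemmas \ref{lem_taylor} and \ref{lem_dual}, every $\varphi$ satisfies
\[
 |\E P\varphi(X,\Delta)-\E P\varphi(X,0)|\leq C(m,L)\norm\varphi F_\rho(\Delta).
\]
Taking the supremum over test functions gives
\begin{equation}\label{eq_upper}
 D_\rho\leq C(m,L)F_\rho.
\end{equation}
Taking $\varphi(\theta,y)=\operatorname{sign}(Z_\Delta(y)-Z(y))$ gives the bound on the evidence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_dichotomy}]
Suppose that $S$ lies in a hyperplane with normal $h$. Then $\mu^{[h]}=\mu$, the constant error $h$ is invisible, and all three statements fail. So we may assume that $\Gamma$ is positive definite, $\bar u=0$, and $|G|\leq R$. In particular $M\geq1$, by Jensen's inequality.

Lemma \ref{lem_core} and Proposition \ref{prop_upper} show that (iii) implies (ii), and (ii) clearly implies (i). Suppose that (iii) fails. For each small $\eta>0$ we construct an error with $D(\Delta)\leq C\eta$ and $Q(\Delta)\geq c$, where $c$ and $C$ do not depend on $\eta$.

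\textbf{Step 1: the prior is nearly a mixture of its tilts.}
Equip the finite signed measures of total mass zero with the norm $\sup\{\nu(f):\mathrm{Lip}_d(f)\leq1\}$. The finitely supported ones are dense. So every bounded linear functional $\ell$ is integration against a Lipschitz function, namely $\theta\mapsto\ell(\delta_\theta-\delta_{\theta_0})$ for a fixed $\theta_0$. Since (iii) fails, the Hahn--Banach theorem shows that zero is in the closed convex hull of the measures $(\mu^{[h]}-\mu)/(1\wedge|h|^2)$, $h\neq0$. Rescaling the weights of a convex combination gives a finitely supported probability measure $p$ on $\R^m$ with
\begin{equation}\label{eq_mix}
 \W_1\Big(\int\mu^{[h]}p(\rd h),\mu\Big)\leq\eta s,\qquad s=\int(1\wedge|h|^2)\,p(\rd h)>0.
\end{equation}
Mixing $p$ with $\delta_0$ multiplies both sides of the inequality by the same factor. We may therefore take $s$ as small as we wish.

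\textbf{Step 2: amplification.}
Let $q_0$ and $q_1$ be the restrictions of $p/M$ to $\{|h|\leq1\}$ and $\{|h|>1\}$. Put $f_i(\theta)=\int e^{\ip hu}q_i(\rd h)$, so that the mixture in \eqref{eq_mix} is $(f_0+f_1)\mu$. We have $p(|h|>1)\leq s$, and for $|h|\leq1$,
\[
 \mu^{[h]}(u)=\Gamma h+O(|h|^2),\quad M(h)=1+O(|h|^2),\quad\Big\Vert\frac{e^{\ip hu}}{M(h)}-1-\ip hu\Big\Vert_d\leq C|h|^2.
\]
Testing \eqref{eq_mix} with the coordinates of $u$ therefore gives $|\int_{|h|\leq1}h\,p(\rd h)|\leq Cs$. It follows that
\[
 \norm{f_0-1}_d\leq Cs,\qquad 1-Cs\leq q_0(\R^m)\leq1,\qquad\Big|\int h\,q_0(\rd h)\Big|\leq Cs.
\]
Let $(V_j)$ be the random walk from zero with step law $q_0/q_0(\R^m)$. Its steps are bounded by one, and their mean and second moment are $O(s)$. Let $n=\lceil t/s\rceil$, where $s\leq t\leq1$. For $j\leq n$,
\[
 \norm{f_0^j}_d\leq C,\qquad q_0(\R^m)^j\geq c,\qquad\E|V_j|^2\leq Ct,\qquad\E|V_j|^4\leq C.
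\]
Fix $t$, independently of $\eta$, so small that $\mathbb P(|V_j|\leq1/2)\geq1/2$ for all $j\leq n$. Define
\[
 q_*=q_0^{*n}+\sum_{j=0}^{n-1}q_0^{*j}*q_1,\qquad f_*=\int e^{\ip hu}q_*(\rd h)=1+\sum_{j=0}^{n-1}f_0^j\,(f_0+f_1-1).
\]
By \eqref{eq_mix} and $ns\leq2$, every Lipschitz function $g$ satisfies
\begin{equation}\label{eq_amp}
 |\mu(gf_*)-\mu(g)|\leq C\eta\norm g_d.
\end{equation}

We claim that $J=\int(1\wedge|h|^2)M(h)\,q_*(\rd h)\geq c$. Suppose first that $p(|h|>1)\geq s/2$. For $|h|>1$ and $|v|\leq1/2$, we have $|h+v|\geq1/2$ and $M(h+v)\geq e^{-R/2}M(h)$. So each term $q_0^{*j}*q_1$ contributes at least $cs$ to $J$, and $J\geq cns\geq c$. Otherwise $\int_{|h|\leq1}|h|^2p(\rd h)\geq s/2$. The total variance of one step is then at least $cs-Cs^2$, so $\E|V_n|^2\geq c$ for small $s$. Using $M\geq1$ and the Cauchy--Schwarz inequality,
\[
 J\geq c\,\E(1\wedge|V_n|^2)\geq c\,\frac{(\E|V_n|^2)^2}{\E|V_n|^2+\E|V_n|^4}\geq c.
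\]

\textbf{Step 3: restoring the prior.}
By \eqref{eq_amp}, $\mu(f_*)=1+O(\eta)$. Let $(X',\Delta)$ have the law $e^{\ip hu}\mu(\rd\theta)q_*(\rd h)/\mu(f_*)$. Then $Q(\Delta)=J/\mu(f_*)\geq c$. By \eqref{eq_amp} again, the law of $X'$ is within $C\eta$ of $\mu$ in $\W_1$. On an extension of the probability space there is thus $X\sim\mu$ with $\E d(X,X')\leq C\eta$.

By Proposition \ref{prop_invisible}, $\E P\varphi(X',\Delta)=0$ for every test function $\varphi$. Regarding $\Delta$ as a model error for $X$, Lemma \ref{lem_dual} gives
\[
 D(\Delta)\leq\sup_{\norm\varphi\leq2}\E\big[P\varphi(X,\Delta)-P\varphi(X',\Delta)\big]\leq C\eta.
\]
So (i) fails. If $\mu$ has no atoms, then Lemmas \ref{lem_dual} and \ref{lem_derandom} give a deterministic error with the same two bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_interior}]
Let $u_0\in S$ be interior to the convex hull of $S$. Then it is interior to the convex hull of finitely many points of $S$. Enlarge $R$ so that $B(0,R)$ contains these points, and let $\beta_0(u)=1\wedge(R+1-|u|)_+$. The function $h\mapsto\pi(\beta_0e^{\ip h{u-u_0}})$ tends to infinity with $|h|$, so it has a minimiser $h_0$.

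Localise with the weight $\beta=\beta_0e^{\ip{h_0}u}$. By the first-order condition at $h_0$, the localised law of $U$ has mean $u_0$. It has nondegenerate covariance, and it charges every ball around $u_0$. Lemmas \ref{lem_bary}, \ref{lem_core} and \ref{lem_local} give $\E[\beta(U)(1\wedge|\Delta|^2)]\leq CD(\Delta)$. Since $\beta$ is bounded away from zero on $\{|u|\leq R\}$, the stated inequality follows. Statement (i) follows by letting $R\to\infty$, and the last claim follows from Theorem \ref{thm_dichotomy}.
\end{proof}

\subsection{Proofs for bounded perturbations}

\begin{proof}[Proof of Theorem \ref{thm_bounded}]
For 1-Lipschitz $f$, put $T_{f,y}(\theta,h)=(f(\theta)-\mu^y(f))\gamma(y-u-h)$. Then $\norm{T_{f,y}}_2\leq C$, $\E T_{f,y}(X,0)=0$, and
\begin{equation}\label{eq_point}
 Z_\Delta(y)\,\W_1(\mu^y_\Delta,\mu^y)=\sup_f\E T_{f,y}(X,\Delta).
\end{equation}
For $|\Delta|\leq b$ we have $Z_\Delta(y)\geq c(y,b)$. So Lemma \ref{lem_taylor} gives the upper bounds in (i) and (iii).

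Proof of (i). Since a hyperplane is a convex quadric, $\Gamma$ is positive definite. Consider the linear space of symmetric matrices
\[
 \mathcal V=\{\mu(w\,uu^\top):w\text{ Lipschitz},\ \mu(w)=0,\ \mu(wu)=0\}.
\]
Suppose that $\mathcal V$ contains no positive definite matrix. By separation, some nonzero $A\succeq0$ is orthogonal to $\mathcal V$. Let $w$ be $\ip u{Au}$ minus its $L^2_\mu$ projection onto the affine functions of $u$. Then $\mu(w^2)=\mu(w\ip u{Au})=0$. So $S$ lies in a convex quadric, contrary to the hypothesis.

Hence there is a Lipschitz $w$ with $\mu(w)=0$, $\mu(wu)=0$, and $\mu(w\,uu^\top)$ positive definite. By Taylor expansion, a multiple of $w$ satisfies \eqref{eq_sep} for $|h|\leq b$ if $b$ is small. Now repeat the proof of Lemma \ref{lem_core} with Lemma \ref{lem_finite} in place of Lemma \ref{lem_tilt}, and take the union of the two finite sets that arise. This gives the lower bound. If \eqref{eq_sep} holds for all $h$, then the same argument works for every $b$.

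Proof of (ii). Take $\Delta_t$ from Example \ref{ex_quadric}, and put $\Delta'_t=\Delta_t\I_{\{|\Delta_t|\leq t^{1/3}\}}$. For small $t$, Gaussian tail bounds give $\mathbb P(\Delta'_t\neq\Delta_t)\leq C\exp(-ct^{-1/3})$ and $\E|\Delta'_t|^2\geq ct^2$. Since $\E T_{f,y}(X,\Delta_t)=0$, \eqref{eq_point} shows that the posterior error for $\Delta'_t$ is at most $C(y)\exp(-ct^{-1/3})$. For deterministic errors, apply Lemma \ref{lem_derandom} with $\varepsilon=e^{-1/t}$.

Proof of (iii). Let $\sigma_1<\sigma_2$ be the two noise levels. At each level apply Lemma \ref{lem_finite} to the tilt-centred function $T(\theta,h)=\ip h{\mu^{[h]}(u)-u}$. Let $W$ be the largest posterior error over both levels and over all the finite sets used in this proof. In the original units,
\[
 \big|\E\ip\Delta{\mu^{[\Delta/\sigma_i^2]}(G)-G(X)}\big|\leq C_\varepsilon W+C\varepsilon F_0(\Delta),\qquad i=1,2.
\]
Subtracting the two expectations eliminates $G(X)$. Since $\Gamma$ is positive definite, for $|h|\leq b$ we have
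\[
 \ip h{\mu^{[h/\sigma_1^2]}(G)-\mu^{[h/\sigma_2^2]}(G)}=\int_{\sigma_2^{-2}}^{\sigma_1^{-2}}\operatorname{Var}_{\mu^{[th]}}\ip hG\,\rd t\geq c|h|^2.
\]
Thus $\E|\Delta|^2\leq C_\varepsilon W+C\varepsilon F_0(\Delta)$. The first part of the proof of Lemma \ref{lem_core}, with Lemma \ref{lem_finite}, gives $F_0(\Delta)\leq C(W+\E|\Delta|^2)$ with $C$ independent of $\varepsilon$. Take $\varepsilon$ small.
\end{proof}

\section{Proofs of small noise bounds}\label{app_noise}

\begin{proof}[Proof of Theorem \ref{thm_noise}]
Let $\rho$ be $d_\sigma$ or the discrete metric. Unless stated otherwise, $\pi$ is the rescaled law. We shall construct weights $\beta_z$ as in Lemma \ref{lem_local}, each supported within distance $R$ of $z$. The mean $\bar u_z$ and covariance $\Gamma_z$ of $\pi_z$ will satisfy
\begin{equation}\label{eq_good}
 \Gamma_z\succeq\lambda I,\qquad\pi_z\big(B(\bar u_z,\delta(m,R,\lambda))\big)\geq p,
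\end{equation}
where $\delta$ is from Lemma \ref{lem_bary}, and $\Lambda,R,\lambda,p$ do not depend on $z$ or $\sigma$. Lemmas \ref{lem_bary}, \ref{lem_core} and \ref{lem_local} then give
\begin{equation}\label{eq_sum}
 F^z_\rho\leq CD^z_\rho,\qquad\sum_z\pi(\beta_z)F^z_\rho\leq CD_\rho.
\end{equation}

\textbf{Step 1: weights when $\pi$ has a density.}
Let $R=m+1$, $\beta(u)=1\wedge(R-|u|)_+$, and $\beta_z=\beta(\cdot-z)$ for $z\in\mathbb Z^m$. Then $\beta_z=1$ on the unit cube centred at $z$. Let $\pi_*$ be the probability measure with density proportional to $\beta$. Write its covariance as $2\lambda I$, and put $p=\pi_*(B(0,\delta/2))/2$. Keep those $z$ for which $\pi(\beta_z)>0$ and \eqref{eq_good} holds. Let $A_\sigma$ be $\sigma$ times the union of their cubes. All the parameters depend only on $m$.

Condition \eqref{eq_good} holds whenever $\pi_z$, translated by $-z$, is close enough to $\pi_*$ in total variation. Let $f$ be the density of $G(X)$ in the original units, and let $v$ be a Lebesgue point of $f$ with $f(v)>0$. If $z_\sigma$ is the centre of a cube containing $v/\sigma$, then
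\[
 \int_{|x|\leq R}|f(\sigma z_\sigma+\sigma x)-f(v)|\,\rd x\to0\qquad\text{as }\sigma\to0.
\]
So $v\in A_\sigma$ for all small $\sigma$. Such points $v$ have full measure under $f$. By dominated convergence, the probability that $G(X)\in A_\sigma$ tends to one.

\textbf{Step 2: weights when $\pi$ is regular.}
Let $z$ range over a maximal 1-separated subset of $S$. Since $\sigma\leq1$, there are balls $B_z=B(v_z,1/\kappa)\subset S\cap B(z,1)$. By doubling,
\begin{equation}\label{eq_doubling}
 \pi(B(v,t))\geq c(t,\kappa)\,\pi(B(z,3))\qquad\text{for }v\in B_z,\ 0<t\leq1.
\end{equation}
Put $R=3$ and
\[
 \beta_z(u)=\Big(\frac1{2\kappa}-|u-v_z|\Big)_++\varepsilon\,\big(1\wedge(3-|u-z|)_+\big).
\]
By \eqref{eq_doubling}, the first summand has integral at least $c(\kappa)\pi(B(z,3))$. We can therefore fix $\varepsilon=\varepsilon(\kappa)\in(0,1)$ such that $\bar u_z\in B_z$. We have $\beta_z\leq2$ everywhere and $\beta_z\geq\varepsilon$ on $B(z,2)$. So \eqref{eq_doubling} gives $\pi_z(B(v,t))\geq c(t,\kappa)$ for $v\in B_z$ and $t\leq1$. Taking $v=v_z\pm e/(2\kappa)$ and $t=1/(4\kappa)$, for unit vectors $e$, gives the first condition in \eqref{eq_good}. Taking $v=\bar u_z$ and $t=\delta$ gives the second. In this case $\sum_z\beta_z\geq\varepsilon$ on $S$.

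\textbf{Step 3: Wasserstein and total variation bounds.}
Since $F^z_\rho\geq Q^z$, \eqref{eq_sum} with $\rho=d_\sigma$ gives \eqref{eq_noiseW} in both cases. For the discrete metric and a deterministic error, we may take $g=\Delta/(3|\Delta|)$, with $g=0$ where $\Delta=0$. This gives
\begin{equation}\label{eq_disc}
 N^z_\rho(\Delta)\geq\tfrac13\E^z(1\wedge|\Delta|),
\end{equation}
and the first inequality of \eqref{eq_noiseTV} follows.

In the regular case, the functions $\zeta_z=(2-|u-z|)_+/\sum_{z'}(2-|u-z'|)_+$ form a uniformly Lipschitz partition of unity on $S$. Every $g$ with $\norm g_\rho\leq1$ can be written as $\sum_z\beta_zg_z$, where $g_z=g\zeta_z/(\beta_z\vee\varepsilon)$ and $\norm{g_z}_\rho\leq C$. Hence $N_\rho\leq C\sum_z\pi(\beta_z)N^z_\rho\leq CD_\rho$. Together with \eqref{eq_noiseW} and \eqref{eq_upper}, this proves the two-sided bound in (ii).

\textbf{Step 4: Hellinger bound.}
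Let $\Delta=\Delta(\theta)$ be deterministic. On $\Theta\times\R^m$ define
\[
 a=\gamma(y-u-\Delta(\theta)),\qquad a_0=\gamma(y-u),\qquad a_1=\frac{Z_\Delta(y)}{Z(y)}\,a_0.
\]
The Hellinger integral in \eqref{eq_noiseTV} is $H^2=\iint(\sqrt a-\sqrt{a_1})^2\,\rd\mu\,\rd y$. Define $H_z$ in the same way with $\mu_z$ in place of $\mu$, keeping $a$ and $a_1$ unchanged. Then $\sum_z\pi(\beta_z)H_z^2\leq CH^2$. It suffices to prove $Q^z\leq CH_z^2$, and since $Q^z\leq1$ we may assume that $H_z\leq1$.

By the Cauchy--Schwarz inequality, $\iint|a-a_1|\,\rd\mu_z\,\rd y\leq H_z(2+H_z)\leq3H_z$. Test functions for the localised problem integrate to zero against $a_1\,\rd\mu_z$. So $D^z_\rho\leq6H_z$ for the discrete metric. By \eqref{eq_sum} and \eqref{eq_disc}, $\E^z(1\wedge|\Delta|)\leq CH_z$.

Fix $y$ with $|y-z|\leq1$, and let $\norm\cdot$ be the norm of $L^2(\mu_z)$. We have $\mu_z(a_0)\geq c$, and $|\mu_z(a)-\mu_z(a_0)|\leq C\E^z(1\wedge|\Delta|)\leq CH_z$. Since $a_1$ is a multiple of $a_0$ at this $y$,
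\[
 \norm{\sqrt{a_1}-\sqrt{a_0}}=\big|\norm{\sqrt{a_1}}-\norm{\sqrt{a_0}}\big|\leq\norm{\sqrt{a_1}-\sqrt a}+CH_z.
\]
It follows that $\int_{|y-z|\leq1}\norm{\sqrt a-\sqrt{a_0}}^2\,\rd y\leq CH_z^2$. On the other hand, uniformly for $|u-z|\leq R$,
\[
 \int_{|y-z|\leq1}\Big(\sqrt{\gamma(y-u-h)}-\sqrt{\gamma(y-u)}\Big)^2\rd y\geq c\,(1\wedge|h|^2).
\]
This holds for small $h$ by Taylor expansion, for large $h$ because the first term in the integrand tends to zero, and in between by compactness. Hence $Q^z\leq CH_z^2$.

\textbf{Step 5: upper bounds.}
The discrete metric dominates $d_\sigma$, and for it $F_\rho\leq2\E(1\wedge|\Delta|)$. So \eqref{eq_upper} gives the total variation bound in (iii), and
\begin{equation}\label{eq_upperW}
 D_{d_\sigma}(\Delta)\leq C\,\E(1\wedge|\Delta|).
\end{equation}
For the Hellinger bound, use the norm of $L^2(\mu\otimes\rd y)$. The distance from $\sqrt{a_0}$ to $\sqrt{a_1}$ is the Hellinger distance between $Z$ and $Z_\Delta$. These are the $y$-marginals of $a_0$ and $a$, so this distance is at most $\norm{\sqrt a-\sqrt{a_0}}$. Therefore
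\[
 H^2\leq4\norm{\sqrt a-\sqrt{a_0}}^2=8\,\E\big(1-e^{-|\Delta|^2/8}\big)\leq8Q(\Delta).
\]
In part (iii), the reverse of the second inequality of \eqref{eq_noiseW} is to be read as \eqref{eq_upperW}, that is, with $\E r$ in place of $\E r^2$. This is what the equivalence stated after Theorem \ref{thm_noise} uses. The bound with $\E r^2$ is false in general, since by part (ii) the term $N_{d_\sigma}$ cannot be omitted.
\end{proof}

\end{document}
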